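\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\hc}{\hat{c}}
\newcommand{\hx}{\hat{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Nominal Spanning Trees as Compromise Solutions:\\
A Smoothed Analysis of Min-Max Regret\\ for Small Uncertainty Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under variable-sized uncertainty, nominal costs are known, but the widths of the
intervals around them are not. The simplest response is to ignore the intervals.
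The maximum regret of a nominal solution is at most twice the optimum, and for
spanning trees this factor is tight in the worst case.

We show that the factor tends to one for random nominal costs and short intervals,
uniformly over all connected graphs. Let the nominal costs be independent with
finite means, and let their logarithms have $\phi$-Lipschitz log-densities. If all
relative deviations are at most $\la\le1/\phi$, then the expected maximum regret of
the nominal tree is within a factor $1+O(\phi\la\log^3(2/(\phi\la)))$ of the
expected optimum. When the relative deviations may differ between edges, this is
best possible up to the logarithms. We also determine the leading term of the
expected optimum as $\phi\la\to0$. No such uniform guarantee holds for shortest
paths, for binary matroids, or for densities that are merely bounded.
\end{abstract}

\section{Introduction}

Min-max regret optimization with interval costs requires a nominal value and a
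deviation for every cost coefficient. The deviations are often hard to specify. In
the model of variable-sized uncertainty \cite{variable}, they are only known up to
a common factor $\la$. Chassein and Goerigk \cite{compromise} proposed to look for
one \emph{compromise solution} whose regret is small on average over $\la$.

Their results raise the question of how much such a solution gains over the nominal
solution. For the selection problem with equal relative deviations, they showed
that the nominal solution is optimal for every $\la$. For spanning trees and
shortest paths, they showed that the compromise problem is NP-hard. In their
experiments with random costs, the nominal path performed well on layered graphs
and poorly on graphs made of two linked paths.

The known general guarantee does not distinguish these cases. Kasperski and
Zieli\'nski \cite{kz} proved that the nominal (midpoint) solution is a
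2-approximation for every interval min-max regret problem; bounds for a given
instance are derived in \cite{midpoint}. The spanning tree problem \cite{yaman} is
NP-hard \cite{averbakh} and hard to approximate within a small constant factor
\cite{inapprox}. Smoothed analysis \cite{st} shows that, after a random
perturbation, the nominal solution is likely to remain optimal in all scenarios if
the intervals are very short \cite{bv,friedlander}. However, their length must then
shrink with the size of the instance, and the regret is zero.

\smallskip

We study the range in which $\la$ is small but does not depend on the size of the
instance. Suppose that the nominal costs are independent with finite means, and
that their logarithms have $\phi$-Lipschitz log-densities. For example, an
adversary may choose arbitrary costs, which are then perturbed by multiplicative
noise of relative size $1/\phi$. Our main result (Theorem~\ref{th:ratio}) states
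that for spanning trees in \emph{every} connected graph and for all $\la\le1/\phi$,
\[
 \E\,\reg(\hx,\la)\ \le\
 \Big(1+O\Big(\phi\la\log^3\frac{2}{\phi\la}\Big)\Big)\ \E\min_x\reg(x,\la),
\]
where $\hx$ is the nominal tree and the implied constant is absolute. So for small
$\phi\la$, Kruskal's algorithm nearly matches an optimizer that knows all
deviations and has unlimited time. We also give the leading term of both sides. For
a large complete graph with uniform costs in $[0,1]$ and equal relative deviations,
it is $4\zeta(3)\la^2$. I am not aware of an earlier smoothed guarantee for this
problem that is independent of the size of the instance. The result does not
improve the worst-case ratio, and it gives nothing new when $\la$ is comparable to
$1/\phi$ or larger.

The proof shows that almost all regret comes from single edges and from isolated
pairs of nearly tied edges, for which the nominal choice is the right one. Aldous
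and Percus \cite{ap} suggested heuristically that near-optimal trees arise from
non-interacting exchanges. Aldous, Bordenave and Lelarge \cite{abl} proved the
resulting quadratic law for the cost of near-optimal trees, up to constant factors,
in lattice and Euclidean models. We need a sharp version of this picture that holds
in all graphs and bounds the regret of every tree. Our main tool comes from
percolation theory. It is the martingale argument of Aizenman, Kesten and Newman
\cite{akn}, with random marks as in Hutchcroft's two-ghost inequality
\cite{hutchcroft}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:structure} gives
deterministic bounds on the regret, and Section~\ref{sec:ties} estimates how often
near-ties interact. Section~\ref{sec:problems} contains the results for spanning
trees and the counterexamples for matroids and shortest paths. Open questions are
collected in Section~\ref{sec:conc}.

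\section{Variable-Sized Uncertainty with Random Nominal Costs}\label{sec:model}

Let $\X\subseteq\{0,1\}^E$ be a set of feasible solutions, which we identify with
subsets of $E$. Given nominal costs $\hc_e>0$, fixed \emph{shape coefficients}
$a_e\in[0,1]$ and a size $\la\in[0,1]$, put
\[
 d_e=\la a_e\hc_e,\qquad l_e=\hc_e-d_e,\qquad u_e=\hc_e+d_e,\qquad
 \cU(\la)=\prod_{e\in E}[l_e,u_e].
\]
The case $a\equiv1$ is the model of \cite{compromise}. With
$\opt(c)=\min_{y\in\X}c^ty$, define
\[
 \reg(x,\la)=\max_{c\in\cU(\la)}\big(c^tx-\opt(c)\big),\qquad
 \reg^*(\la)=\min_{x\in\X}\reg(x,\la).
\]
The maximum is attained by the scenario with costs $u_e$ on $x$ and $l_e$
elsewhere. A nominal solution $\hx$ minimizes $\hc^tx$ and satisfies
$\reg(\hx,\la)\le2\reg^*(\la)$ \cite{kz}. For a set of sizes $\Lambda$ and an
integrable weight $w\ge0$, the compromise problem is to minimize
\[ \val(x)=\int_\Lambda w(\la)\reg(x,\la)\,d\la. \]

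Let $\phi\ge1$. Random nominal costs are called \emph{$\phi$-smooth} if they are
independent, have finite means, and each \emph{label} $z_e=\ln\hc_e$ has a positive
density $g_e$ with
\[ |\ln g_e(s)-\ln g_e(t)|\le\phi|s-t|\qquad\text{for all }s,t\in\mathbb{R}. \]
An example is $\hc_e=\bar c_e\exp(\xi_e/\phi)$, where $\phi>1$, the $\bar c_e>0$
are arbitrary, and the $\xi_e$ are independent standard Laplace or logistic
variables.

Unless stated otherwise, $\X$ is the set of spanning trees of a connected loopless
multigraph $G=(V,E)$. The letter $C$ denotes absolute constants that may change
from line to line, and all $O(\cdot)$ terms have absolute constants. For $0<h\le1$
we write
\[ \ell(h)=3+\ln(1/h),\qquad \eta(h)=h\,\ell(h)^3. \]
The function $\eta$ is increasing and tends to zero as $h\to0$.

\section{Structure of the Regret}\label{sec:structure}

In this section, $\la$ and the nominal costs are fixed, and the costs are pairwise
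different.

\subsection{Thresholds and Isolated Pairs}

The \emph{threshold} $\theta_e$ is the least $\tau$ such that the ends of $e$ are
connected by other edges of nominal cost at most $\tau$. It is $\infty$ if $e$ is a
bridge of $G$. Otherwise it is the cost of an edge, which we denote by $b(e)$. By
the greedy algorithm, $e\in\hx$ if and only if $\hc_e<\theta_e$. We write
$\gamma_e=|\hc_e-\theta_e|$.

For a level $\tau\in\mathbb{R}$, let
\[
 D=\{e:u_e\le\tau\},\quad N=\{e:\hc_e\le\tau\},\quad U=\{e:l_e\le\tau\},\quad
 W=U\setminus D.
\]
Thus $D\subseteq N\subseteq U$, and $e\in W$ means $\tau\in[l_e,u_e)$.

Two edges $e,f$ are \emph{parallel over} $X\subseteq E\setminus\{e,f\}$ if they
join the same two distinct components of $(V,X)$. If they are parallel over $X$ and
over $Y\supseteq X$, then they are parallel over every set in between.

Let $\hc_f<\hc_e$ and $d_{ef}=\max\{d_e,d_f\}$. We call $\{e,f\}$ an
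\emph{isolated pair} if $[l_e,u_e)$ and $[l_f,u_f)$ intersect, and $e,f$ are
parallel over both
\[
 X^-_{ef}=\{e'\ne e,f: u_{e'}\le\hc_f-2d_{ef}\}\quad\text{and}\quad
 X^+_{ef}=\{e'\ne e,f: l_{e'}\le\hc_e+2d_{ef}\}.
\]
The \emph{range} of the pair is $[\hc_f-2d_{ef},\hc_e+2d_{ef}]$. It contains the
intervals of both edges. At every level in the range,
\begin{equation}\label{eq:iso}
 e,f\text{ are parallel over }X\setminus\{e,f\}
 \text{ whenever }D\subseteq X\subseteq U.
\end{equation}
In particular, $\theta_e=\hc_f$ and $\theta_f=\hc_e$, so $\hx$ contains $f$ but not
$e$.

Isolated pairs are disjoint. Indeed, suppose that $\{e,f\}$ and $\{e,f'\}$ are
different isolated pairs, with costs in any order. The intervals of $f$ and $f'$
meet that of $e$, so $f\notin X^-_{ef'}$ and $f'\in X^+_{ef}$. All edges of
$X^-_{ef'}$ have nominal cost at most $\hc_e$. Hence
$X^-_{ef'}\cup\{f'\}\subseteq X^+_{ef}$. The first set connects the ends of $e$ and
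the second does not, a contradiction.

An edge $e\in W$ is a \emph{loop at $\tau$} if $D$ connects its ends, and a
\emph{bridge at $\tau$} if $U\setminus\{e\}$ does not connect them. If $e\in W$
belongs to an isolated pair whose other edge is not in $W$, then one of these cases
applies by \eqref{eq:iso}. We call $e\in W$ \emph{entangled at $\tau$} if it is
neither a loop nor a bridge at $\tau$, and belongs to no isolated pair. Let
$\beta_e$ be the measure of the set of levels at which $e$ is entangled.

\subsection{Upper and Lower Bounds}

Define
\[
 \Phi=\sum_{e\text{ in no isolated pair}}(d_e-\gamma_e)^+
 \ +\sum_{\substack{\{e,f\}\text{ isolated}\\ \hc_f<\hc_e}}(u_f-l_e),
 \qquad \beta=\sum_{e\in E}\beta_e.
\]

\begin{lemma}\label{lem:sandwich}
It holds that $\Phi-\beta\le\reg^*(\la)\le\reg(\hx,\la)\le\Phi+\beta$.
\end{lemma}

\begin{proof}
Let $r$ be the rank function of the graphic matroid. The greedy algorithm gives the
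standard formula $\opt(c)=\int_0^\infty(|V|-1-r(\{e:c_e\le\tau\}))\,d\tau$. Fix a
tree $x$ with worst-case scenario $c'$. Then
$\{e:c'_e\le\tau\}=D\cup(W\setminus x)$ and
$\sum_{e\in x}d_e=\int|x\cap N\cap W|\,d\tau$. Therefore
\begin{equation}\label{eq:levels}
 \reg(x,\la)=\hc^t(x-\hx)
 +\int\Big(|x\cap N\cap W|+r(D\cup(W\setminus x))-r(N)\Big)d\tau.
\end{equation}

Fix $\tau$, and let $T$ be the set of entangled edges. For
$D\subseteq X\subseteq U$, remove from $X$, one after another, the loops, the
bridges and the isolated pairs contained in $W$. By \eqref{eq:iso}, this gives
\begin{align*}
 r(X)={}&r(D\cup(X\cap T))+\#\{\text{bridges in }X\}\\
 &+\#\{\text{isolated pairs in }W\text{ that meet }X\}.
\end{align*}
The integrand in \eqref{eq:levels} thus splits into three kinds of terms.

\emph{Entangled edges.} Together they contribute
\[ |x\cap N\cap T|+r(D\cup(T\setminus x))-r(D\cup(T\cap N)), \]
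which lies between $0$ and $|T|$. The integral lies between $0$ and $\beta$.

\emph{Loops and bridges outside isolated pairs.} A loop contributes
$\one[e\in x,\ \hc_e\le\tau]$, and a bridge contributes
$\one[e\notin x,\ \hc_e>\tau]$. If such an edge is in $W$ and not entangled, then
it is a loop for $\tau\ge\theta_e$ and a bridge for $\tau<\theta_e$. Its integrated
contribution therefore lies in $[\psi_e-\beta_e,\psi_e]$, where $\psi_e$ is the
length of
\[
 [\hc_e,u_e)\cap[\theta_e,\infty)\ \text{ if }e\in x,\qquad
 [l_e,\hc_e)\cap(-\infty,\theta_e)\ \text{ if }e\notin x.
\]
We have $\psi_e=(d_e-\gamma_e)^+$ if $x_e=\hx_e$, and $\psi_e=d_e$ otherwise.

\emph{Isolated pairs.} At every level, a pair with $\hc_f<\hc_e$ contributes
\[
 |x\cap N\cap W\cap\{e,f\}|+\one[\min\{c'_e,c'_f\}\le\tau]-\one[\hc_f\le\tau].
\]
The integral is $d_ex_e+d_fx_f+\hc_f-\min\{c'_e,c'_f\}$. It equals $u_f-l_e$ if $x$
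contains only $f$, and $d_e+d_f\ge u_f-l_e$ if $x$ contains only $e$. If $x$
contains both edges or neither, it is at least
$\min\{d_e,d_f\}\ge u_f-l_e-d_{ef}$. Call the pair \emph{full} or \emph{empty} in
these two cases.

Taking $x=\hx$ gives the upper bound. For the lower bound, it remains to show that
\begin{equation}\label{eq:deficit}
 \hc^t(x-\hx)=\int\big(r(N)-|x\cap N|\big)d\tau
 \ \ge\sum_{\{e,f\}\text{ full or empty}}d_{ef}.
\end{equation}
Suppose that $k$ full pairs satisfy $\tau\in[\hc_f-2d_{ef},\hc_f)$. Their $2k$
edges lie in $x\setminus N$, and adding them to $N$ raises the rank by at most $k$.
As $x$ is a forest, $|x\cap N|+2k\le r(N)+k$.

Suppose that $k'$ empty pairs satisfy $\tau\in[\hc_e,\hc_e+2d_{ef})$. They are
disjoint nonempty edge cuts of $(V,N)$, so deleting them lowers the rank by at
least $k'$. Hence $|x\cap N|\le r(N)-k'$.

The integrand in \eqref{eq:deficit} is therefore at least $(k+k')/2$, and
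integration completes the proof.
\end{proof}

The type of an edge changes only at interval endpoints, so $\Phi$ and $\beta$ can
be computed in polynomial time. Lemma~\ref{lem:sandwich} thus also gives a
certificate for the quality of the nominal tree on a given instance.

\section{Interaction of Near-Ties}\label{sec:ties}

This section provides the estimates needed to show that $\beta$ is small compared
to $\Phi$ on average.

\subsection{Edges Between Clusters}

Given labels $z_e$, the \emph{clusters at level $t$} are the components of
$(V,\{e:z_e\le t\})$. The next lemma says that clusters which are about to merge
are rarely joined by many edges. The first step of its proof is the argument of
\cite{akn,hutchcroft}.

\begin{lemma}\label{lem:clusters}
Let the edges in $P\subseteq E$ have independent labels whose densities are at
least $1/100$ on $[-1,1]$, and let all other labels be fixed. Let $k(A,A')$ be the
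number of edges of $P$ between $A$ and $A'$. For $0<h\le1/2$, let $Y(t)$ be the sum
of $k(A,A')^2$ over all unordered pairs of distinct clusters at level $t$ that lie
in the same cluster at level $t+h$. Then
\[ \E\int_0^1Y(t)\,dt\le C|P|\,h\,\ell(h)^2. \]
\end{lemma}

\begin{proof}
Let $m=|P|$ and $\vol(A)=\sum_{v\in A}\deg_P(v)$, so that $\vol(V)=2m$. For
$S\in\{1,2,4,\dots\}$, a cluster $A$ has \emph{type $S$} if $S\le\vol(A)<2S$. In
that case, let $k(A)$ be the number of edges of $P$ from $A$ to other clusters of
volume at least $S$. Let $K_v$ denote the cluster of a vertex $v$.

\emph{Step 1: a tail bound.} Fix $t\in[0,1]$, $S$ and $v$. We claim that there is
an absolute $c_0>0$ such that for all $y>0$,
\begin{equation}\label{eq:tail}
 \Prob\big(K_v\text{ has type }S,\ k(K_v)\ge y\sqrt S\big)\le C\exp(-c_0y^2).
\end{equation}
Mark each vertex $v'$ independently with probability $1-\exp(-\deg_P(v')/S)$, and
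let $R$ be the union of the clusters that contain a mark. Condition on labels for
which the event in \eqref{eq:tail} occurs. Then $K_v$ is unmarked with probability
at least $\exp(-2)$. Independently, every other cluster of volume at least $S$ is
marked with probability at least $1/2$. Among the $k(K_v)$ counted edges, the
fraction that lead to marked clusters has mean at least $1/2$, so it is at least
$1/4$ with probability at least $1/3$. It therefore suffices to bound the
probability of the event $\mathcal{A}$ that $K_v$ is unmarked, has volume below
$2S$, and is joined to $R$ by at least $y\sqrt S/4$ edges of $P$.

For $e\in P$, put $q_e=\Prob(z_e\le t)\ge1/100$ and $\chi_e=\one[z_e\le t]-q_e$.
Let $Z$ be the sum of $\chi_e$ over the edges of $P$ that touch $K_v$. Let $Z'$ be
the sum over those that touch $K_v$ but not $R$.

We can explore $K_v$ by testing one incident edge at a time. This exhibits $Z$ as
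the final value of a martingale with at most $\vol(K_v)$ increments, each in
$[-1,1]$. Alternatively, we can reveal the marks, explore $R$, and then explore
$K_v$ using the edges not yet tested. The last phase exhibits $Z'$ in the same way.

On $\mathcal{A}$, every edge of $P$ between $K_v$ and $R$ has $\chi_e=-q_e$, so
$Z'-Z\ge y\sqrt S/400$. Hence one of the two martingales reaches absolute value
$y\sqrt S/800$ within $2S$ steps. The maximal form of Azuma's inequality gives
\eqref{eq:tail}.

We integrate this tail and sum over $v$ with weights $\deg_P(v)/S$. The weights add
up to at least one on each cluster of type $S$, so
\begin{equation}\label{eq:moment}
 \E\sum_{A\text{ of type }S}k(A)^2\,\one[k(A)>y\sqrt S]\le Cm\exp(-c_0y^2/2).
\end{equation}

\emph{Step 2: small types.} Assign each pair with $k(A,A')>0$ in $Y(t)$ to a
cluster of smaller volume. Then $Y(t)\le\sum_SY_S(t)$, where $Y_S(t)$ is the sum of
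$k(A)^2$ over those clusters $A$ of type $S$ whose cluster at level $t+h$ has
volume at least $2S$.

Let $S\le h^{-2}$, and choose $y^2=2\ell(h)/c_0$. By \eqref{eq:moment}, the
clusters with $k(A)>y\sqrt S$ contribute at most $Cmh$ to $\E\int_0^1Y_S$. The
others satisfy $k(A)^2\le y^2\vol(A)$. For any vertex, the set of $t$ such that its
cluster has volume below $2S$ at level $t$ and at least $2S$ at level $t+h$ has
measure at most $h$. These clusters therefore contribute at most $2mhy^2$. There
are at most $C\ell(h)$ such types, which gives a total of at most $Cmh\,\ell(h)^2$.

\emph{Step 3: large types.} For $e\in P$, let $\mathcal{B}_e(t)$ be the event that
the ends of $e$ lie in distinct components of $(V,\{e'\ne e:z_{e'}\le t\})$, both
of volume at least $S$. This event does not depend on $z_e$.

The sum $\sum_A\min\{\vol(A),S\}$ over all clusters is at most $2m$ and never
increases with the level. It drops by $S$ at level $z_e$ if $\mathcal{B}_e(z_e)$
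occurs. Hence
\[
 \frac1{100}\sum_{e\in P}\int_0^1\Prob(\mathcal{B}_e(t))\,dt
 \le\sum_{e\in P}\Prob(\mathcal{B}_e(z_e))\le\frac{2m}S,
\]
and so $\E\int_0^1\sum_{A\text{ of type }S}k(A)\,dt\le400m/S$.

For $S>h^{-2}$, choose $y^2=2(\ln S)/c_0$. We use \eqref{eq:moment} if
$k(A)>y\sqrt S$, and $k(A)^2\le y\sqrt S\,k(A)$ otherwise. This yields
$\E\int_0^1Y_S\le Cm\sqrt{(\ln S)/S}$. The sum over all powers of two $S>h^{-2}$ is
at most $Cmh\sqrt{\ell(h)}$.
\end{proof}

\subsection{Fragile Pairs}

Now let $z$ be the labels of $\phi$-smooth costs. For $e\ne f$, the set
\[ I_{ef}=\big\{t: e,f\text{ are parallel over }\{e'\ne e,f:z_{e'}\le t\}\big\} \]
is an interval, which may be empty or unbounded. It does not depend on $z_e$ and
$z_f$. For $h>0$, its \emph{fragile part} is
\[ F_{ef}=\{t\in I_{ef}:[t-h,t+h]\not\subseteq I_{ef}\}. \]
Put $t_e=\ln\theta_e$ and
\[
 \nu_{ef}(J)=\int_J\exp(t)g_e(t)g_f(t)\,dt,\qquad
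 \mu_e=\E[\exp(t_e)g_e(t_e)],\qquad M=\sum_ea_e^2\mu_e,
\]
with $\mu_e=0$ for bridges of $G$. Smoothness implies
$\exp(t)g_e(t)\le C\phi\,\E\hc_e$, so $M$ is finite. Almost surely, $b(e)=f$ if and
only if $z_f\in I_{ef}$. Integrating over $z_f$ gives
\begin{equation}\label{eq:partner}
 \E\,\nu_{ef}(I_{ef})=\E\big[\exp(t_e)g_e(t_e)\one[b(e)=f]\big],\qquad
 \sum_{f\ne e}\E\,\nu_{ef}(I_{ef})=\mu_e.
\end{equation}
In the following, sums over $e\ne f$ run over ordered pairs.

\begin{lemma}\label{lem:fragile}
For $\phi$-smooth costs and $0<h\le1/(2\phi)$, it holds that
\[ \sum_{e\ne f}a_ea_f\,\E\,\nu_{ef}(F_{ef})\le C\eta(\phi h)M. \]
\end{lemma}

\begin{proof}
Multiply all labels and $h$ by $\phi$, and replace the weight $\exp(t)$ in
$\nu_{ef}$ and $\mu_e$ by $\omega(t)=\exp(t/\phi)$. This divides the left side and
$M$ by $\phi$. We may thus assume that $\ln\omega$ and all $\ln g_e$ are
1-Lipschitz and that $h\le1/2$, and we have to prove the bound $C\eta(h)M$.

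\emph{Step 1: only right ends matter.} Let
$O_{ef}=\{t\in I_{ef}:t+h\notin I_{ef}\}$, and define $O'_{ef}$ likewise with
$t-h$. Then $F_{ef}=O_{ef}\cup O'_{ef}$. The density of $\nu_{ef}$ varies by a
factor of at most $21$ on any unit interval. If $I_{ef}$ has length at most one,
then $O_{ef}$ and $O'_{ef}$ have equal length. Otherwise, $O'_{ef}$ has length at
most $h$ and lies in a unit subinterval of $I_{ef}$. In both cases,
\[ \nu_{ef}(O'_{ef})\le21\big(\nu_{ef}(O_{ef})+h\,\nu_{ef}(I_{ef})\big). \]
By \eqref{eq:partner} and $2a_ea_f\le a_e^2+a_f^2$, we have
\begin{equation}\label{eq:total}
 \sum_{e\ne f}a_ea_f\,\E\,\nu_{ef}(I_{ef})\le M.
\end{equation}
It therefore suffices to prove the bound with $O_{ef}$ in place of $F_{ef}$.

\emph{Step 2: only similar widths matter.} By \eqref{eq:partner}, the pairs with
$a_f\le ha_e$ or $a_e\le ha_f$ contribute at most $2hM$. Let
$E_i=\{e:2^{-i-1}<a_e\le2^{-i}\}$. Every remaining pair has $e\in E_i$ and
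$f\in E_{i'}$ with $|i-i'|\le1+\log_2(1/h)$.

\emph{Step 3: reduction to Lemma~\ref{lem:clusters}.} For $j\in\mathbb{Z}$, let
$J_j=(j-1,j+2]$ and
\[ P_{ij}=\{e\in E_i: z_e\in J_j\text{ and }t_e\in J_j\}. \]
Let $k_{ij}$ and $Y_{ij}$ be the quantities of Lemma~\ref{lem:clusters} for
$P=P_{ij}$.

The set $P_{ij}$ is determined once we know, for each label, whether it lies below,
in, or above $J_j$. Condition on this information and on all labels outside
$P_{ij}$. The labels in $P_{ij}$ remain independent, and their densities on $J_j$
are at least $\exp(-3)/3>1/100$. Lemma~\ref{lem:clusters} gives
\begin{equation}\label{eq:local}
 \E\int_j^{j+1}Y_{ij}(t)\,dt\le Ch\,\ell(h)^2\,\E|P_{ij}|.
\end{equation}

Let $t\in[j,j+1)$ and $J'_j=(j+\frac32,j+2]$. Smoothness gives
$g_e(t)\le C\,\Prob(z_e\in J'_j)$. By independence,
\[
 \omega(t)g_e(t)g_f(t)\,\Prob(t\in O_{ef})
 \le C\omega(j)\,\Prob(t\in O_{ef},\ z_e\in J'_j,\ z_f\in J'_j).
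\]
On the last event, $e$ and $f$ join the same two clusters at level $t$, and these
lie in one cluster at level $t+h$. Moreover, $t<t_e\le z_f$ and $t<t_f\le z_e$, so
$e\in P_{ij}$ and $f\in P_{i'j}$. Two given clusters are joined by at most
$k_{ij}k_{i'j}$ such pairs, and
\[ 2^{-i-i'}k_{ij}k_{i'j}\le4^{-i}k_{ij}^2+4^{-i'}k_{i'j}^2. \]
Each $i$ is combined with at most $C\ell(h)$ indices $i'$. By \eqref{eq:local}, the
remaining pairs thus contribute at most
\[ Ch\,\ell(h)^3\sum_i4^{-i}\sum_j\omega(j)\,\E|P_{ij}|. \]

Finally, $z_e$ and $t_e$ are independent, so for $e\in E_i$,
\[
 \omega(j)\,\Prob(e\in P_{ij})
 \le C\,\E\big[\omega(t_e)g_e(t_e)\one[t_e\in J_j]\big].
\]
Every real number lies in three of the $J_j$, and $4^{-i}\le4a_e^2$. Hence the
double sum is at most $CM$.
\end{proof}

\section{The Nominal Solution for Specific Problems}\label{sec:problems}

\subsection{Minimum Spanning Tree}

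Let $p_e(c)=g_e(\ln c)/c$ be the density of $\hc_e$, and define
\[
 \kappa=\sum_{e\text{ not a bridge of }G}
 \E\big[a_e(a_e+a_{b(e)})\,\theta_e^2\,p_e(\theta_e)\big].
\]
Equations \eqref{eq:partner} and \eqref{eq:total} show that
\begin{equation}\label{eq:kappa}
 \kappa=M+\sum_{e\ne f}a_ea_f\,\E\,\nu_{ef}(I_{ef})\in[M,2M].
\end{equation}

\begin{theorem}\label{th:value}
For every connected graph, all shape coefficients, $\phi$-smooth nominal costs and
$0<\la\le1/(100\phi)$, both $\E\reg(\hx,\la)$ and $\E\reg^*(\la)$ are of the form
\[ \big(1+O(\eta(\phi\la))\big)\,\kappa\la^2. \]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sandwich} and \eqref{eq:kappa}, it suffices to show that
$\E\beta$ and $\E\Phi-\kappa\la^2$ are both $O(\eta(\phi\la)\la^2M)$. Set
$h=10\la$, and note that $\ln(u_e/l_e)\le3\la a_e$.

\emph{Step 1: a pair that is not fragile is isolated.} Let $z'$ be any labels with
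$\ln l\le z'\le\ln u$, and let $I'_{ef}$ and $F'_{ef}$ be defined from $z'$. We
claim:
\begin{equation}\label{eq:robust}
 \begin{gathered}
 \text{if $e,f\in W$ at level $\tau=\exp(t)$, and $t\in I'_{ef}\setminus F'_{ef}$,}\\
 \text{then $\{e,f\}$ is an isolated pair.}
 \end{gathered}
\end{equation}
Indeed, both nominal costs lie in $[\tau/(1+\la),\tau/(1-\la)]$. As $\la\le1/100$,
the range of the pair lies in $[\exp(t-4\la),\exp(t+4\la)]$. Hence $X^-_{ef}$ and
$X^+_{ef}$ lie between $\{e'\ne e,f:z'_{e'}\le t-h\}$ and
$\{e'\ne e,f:z'_{e'}\le t+h\}$. The edges $e,f$ are parallel over these two sets,
which proves the claim.

\emph{Step 2: the expectation of $\beta$.} For $s\in[0,1]$, define labels
$z^s_e=(1-s)\ln u_e+s\ln l_e$. A superscript $s$ marks all objects defined from
them. Each $z^s_e$ differs from $z_e$ by a constant of absolute value at most
$3\la$. These labels therefore belong to $\phi$-smooth costs, and
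$|t^s_e-t_e|\le3\la$ unless $e$ is a bridge of $G$. It follows that $M^s\le CM$.

Fix $\tau=\exp(t)$. As $s$ goes from $0$ to $1$, the set $\{f:z^s_f\le t\}$ grows
from $D$ to $U$. An edge $f$ with $a_f>0$ enters at the time $s_f$ defined by
$z^{s_f}_f=t$, provided that $s_f\in(0,1]$. These times are independent and almost
surely distinct. The density of $s_f$ at $s$ is
$\ln(u_f/l_f)\,g^s_f(t)\le3\la a_fg^s_f(t)$.

Suppose that $e$ is entangled at $\tau$. Then $e\in W$, and the other edges first
connect the ends of $e$ when some $f\in W$ enters. For $s=s_f$ we have
$t\in I^s_{ef}$, and hence $t\in F^s_{ef}$ by \eqref{eq:robust}. Moreover,
$\Prob(e\in W)\le C\la a_eg^s_e(t)$ for every $s$. By independence,
\[
 \Prob(e\text{ is entangled at }\tau)\le C\la^2\sum_{f\ne e}a_ea_f
 \int_0^1g^s_e(t)g^s_f(t)\,\Prob(t\in F^s_{ef})\,ds.
\]
We sum over $e$, integrate with respect to $d\tau=\exp(t)\,dt$, and apply
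Lemma~\ref{lem:fragile} for each $s$. This gives $\E\beta\le C\eta(\phi\la)\la^2M$.

\emph{Step 3: the expectation of $\Phi$.} For an ordered pair $(e,f)$, let $L_{ef}$
be the measure of
\[ \{\tau\in[l_e,\hc_e)\cap[\hc_f,u_f):\ \ln\tau\in I_{ef}\}. \]
For an isolated pair with $\hc_f<\hc_e$, the condition $\ln\tau\in I_{ef}$ holds
automatically, and $L_{fe}=0$. Cutting $[l_e,u_f)$ at $\hc_f$ and $\hc_e$ shows
that
\[ u_f-l_e=(d_e-\gamma_e)^++(d_f-\gamma_f)^++L_{ef}. \]
Consequently,
\begin{equation}\label{eq:phi}
 \Phi=\sum_e(d_e-\gamma_e)^++\sum_{e\ne f}L_{ef}
 -\sum_{\substack{e\ne f\\ \{e,f\}\text{ not isolated}}}L_{ef}.
\end{equation}

For fixed $\theta_e<\infty$, the graph of $(d_e-\gamma_e)^+$ as a function of
$\hc_e$ is a triangle of area $\la^2a_e^2\theta_e^2/(1-\la^2a_e^2)$. On its base,
the density $p_e$ equals $(1+O(\phi\la))p_e(\theta_e)$. The first sum in
\eqref{eq:phi} therefore has expectation $(1+O(\phi\la))\la^2M$.

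For $\tau=\exp(t)$, the three conditions in the definition of $L_{ef}$ are
independent. The first two have probabilities $(1+O(\phi\la))\la a_eg_e(t)$ and
$(1+O(\phi\la))\la a_fg_f(t)$. Hence
\[ \E L_{ef}=(1+O(\phi\la))\,\la^2a_ea_f\,\E\,\nu_{ef}(I_{ef}). \]
By \eqref{eq:robust}, only levels with $t\in F_{ef}$ contribute to the third sum.
The same calculation and Lemma~\ref{lem:fragile} bound its expectation by
$C\eta(\phi\la)\la^2M$. Together with \eqref{eq:kappa}, this completes the proof.
\end{proof}

The main result follows.

\begin{theorem}\label{th:ratio}
There is an absolute constant $C$ such that for every connected graph, all shape
coefficients, $\phi$-smooth nominal costs and $0<\la\le1/\phi$,
\[ \E\reg(\hx,\la)\le\big(1+C\eta(\phi\la)\big)\,\E\reg^*(\la). \]
\end{theorem}

\begin{proof}
If $\phi\la$ is below a sufficiently small absolute constant, this follows from
Theorem~\ref{th:value}. Otherwise $\eta(\phi\la)$ is bounded from below, and we use
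$\reg(\hx,\la)\le2\reg^*(\la)$.
\end{proof}

The tree $\hx$ does not depend on $\la$, and $\eta$ is increasing. Integration over
the sizes therefore gives the following.

\begin{corollary}
For every connected graph, all shape coefficients, $\phi$-smooth nominal costs and
$\Lambda\subseteq[0,\bar\la]$ with $0<\bar\la\le1/\phi$,
\begin{align*}
 \E\val(\hx)
 &\le\big(1+C\eta(\phi\bar\la)\big)\,\E\int_\Lambda w(\la)\reg^*(\la)\,d\la\\
 &\le\big(1+C\eta(\phi\bar\la)\big)\,\E\min_{x\in\X}\val(x).
\end{align*}
\end{corollary}

Uniform costs are not smooth, because their density jumps to zero at the upper end.
This does not matter when the relevant edges stay away from the jump.

\begin{corollary}
Let $G=K_n$, let $a\equiv1$, and let the nominal costs be independent and uniform
on $[0,1]$. For fixed $0<\la\le1/200$ and $n\to\infty$, both $\E\reg(\hx,\la)$ and
$\E\reg^*(\la)$ are of the form
\[ \big(1+O(\eta(\la))\big)\,4\zeta(3)\la^2+o(1). \]
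\end{corollary}

\begin{proof}
Independent costs with density $p(c)=\min\{1,(3c/2)^{-3}\}$ are 2-smooth. Couple
them with the uniform costs so that the two agree whenever either is at most $2/3$.
Except with exponentially small probability, the edges of cost at most $2/9$ form a
2-edge-connected spanning subgraph. In that case, all thresholds are at most $2/9$.
Moreover, a tree edge of cost above $2/3$ can be exchanged for an edge that is
cheaper in every scenario. Hence the thresholds and both regrets agree in the two
models.

Both regrets are at most $2\sum_e\hc_e$, and $\E\hc_e^{3/2}<\infty$. By H\"older's
inequality, the exceptional event contributes $o(1)$ to their expectations. As
$c^2p(c)\le1$, we also get $\kappa=2\sum_e\E\theta_e^2+o(1)$, where the thresholds
are those of the uniform model. In that model,
$\E\opt(\hc)=\frac12\sum_e\E\theta_e^2$, and this tends to $\zeta(3)$ by Frieze's
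theorem \cite{frieze}. Now apply Theorem~\ref{th:value}.
\end{proof}

We turn to lower bounds. Let $H$ be a triangle with one doubled side. Denote the
parallel edges by $e_1,e_2$ and the other two by $e_3,e_4$.

\begin{lemma}\label{lem:gadget}
Let $G=H$ and $a\equiv1$. If all nominal costs lie in $[c,(1+\la/10)c]$ and $e_1$
is the cheapest edge, then $\reg(\hx,\la)-\reg(\{e_3,e_4\},\la)\ge\la c$.
\end{lemma}

\begin{proof}
The nominal tree consists of $e_1$ and one of $e_3,e_4$. Its complement is a tree,
so its regret is at least $2(1+\la)c-2(1-\la)(1+\la/10)c\ge3.8\la c$. Every tree
shares an edge with $\{e_3,e_4\}$. The regret of this tree is therefore at most
$(1+\la)(1+\la/10)c-(1-\la)c\le2.2\la c$.
\end{proof}

The next result shows that Theorem~\ref{th:ratio} is tight up to the logarithms,
and that a bound on the densities cannot replace smoothness.

\begin{theorem}\label{th:lower}
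There is a constant $\delta>0$ such that for all $\phi\ge2$ and
$0<\la\le1/(100\phi)$, the ratio $\E\reg(\hx,\la)/\E\reg^*(\la)$ is at least
\begin{enumerate}
\item $1+\delta\phi\la$ for some graph with $\phi$-smooth costs and
$a_e\in\{0,1\}$;
\item $1+\delta(\phi\la)^2$ for some graph with $\phi$-smooth costs and $a\equiv1$;
\item $1+\delta$ for some graph with independent uniform costs on $[0,1]$ and
$a\equiv1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first two parts, let all labels have density $\frac\phi2\exp(-\phi|t|)$.
Then $\mu_e\le\phi/2$. On a graph with at most four edges, Theorem~\ref{th:value}
gives $\E\reg^*(\la)\le C\phi\la^2$. Consider the event that $z_{e_1}\in[0,1/\phi]$
and that all other costs lie between $c=\hc_{e_1}\ge1$ and $(1+\la/10)c$. Its
probability is $\Omega((\phi\la)^{|E|-1})$.

For the first part, take three parallel edges with $a=(1,1,0)$. On the event, the
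nominal edge $e_1$ has regret at least $1.9\la c$, while $e_3$ has regret at most
$1.1\la c$. For the second part, take $H$ and use Lemma~\ref{lem:gadget}.

For the third part, join two vertices by three internally disjoint paths with
$\lceil1/\la\rceil$ edges each. With probability $\Omega(1)$, the following holds.
The paths contain exactly one, one and two edges of cost in $[1-\la/20,1]$,
respectively; the cheapest of these four lies on the first path; and all other
costs are at most $1-3\la$. The other edges then belong to the minimum spanning
tree in every scenario, and contracting them leaves $H$. By Lemma~\ref{lem:gadget},
$\E[\reg(\hx,\la)-\reg^*(\la)]=\Omega(\la)$. The symmetric difference of two trees
has at most four edges, so $\reg^*(\la)\le\reg(\hx,\la)\le4\la$.
\end{proof}

\subsection{Minimum Matroid Basis}

Both selection and spanning trees are matroid problems. One might therefore expect
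Theorem~\ref{th:ratio} to hold for all matroids, but it does not.

\begin{theorem}
There is a constant $\delta>0$ such that for every sufficiently small $\la>0$, the
bases of some binary matroid with identically distributed 2-smooth costs and
$a\equiv1$ satisfy $\E\reg(\hx,\la)\ge(1+\delta)\,\E\reg^*(\la)>0$.
\end{theorem}

\begin{proof}
Let $m=\lceil1/\la\rceil$, and let the labels have density $\exp(-2|t|)$. Consider
any matroid with $2m$ elements, with thresholds defined by spanning in place of
connecting. Let $y$ be optimal in the worst-case scenario of $\hx$. Then
$\reg(\hx,\la)\le\la\sum_{e\in\hx\triangle y}\hc_e$, and every
$e\in\hx\triangle y$ has $|z_e-t_e|\le3\la$. Since $\exp(t)g_e(t)\le1$, we get
$\E\reg(\hx,\la)\le12m\la^2=O(\la)$.

Now let the elements be $2m$ independent uniform vectors in $\mathbb{F}_2^m$,
numbered by increasing cost. With probability $\Omega(1)$, the first $m-2$ vectors
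are linearly independent, and modulo their span the next four have the form
$v,v,v',v+v'$ with $v,v'$ linearly independent. After contraction, these four form
the matroid of $H$.

The costs are independent of this event. The five gaps between the labels with
numbers $m-2,\dots,m+3$, divided by $\la$, converge in distribution to independent
exponential variables as $\la\to0$. So with probability $\Omega(1)$, the two outer
gaps are at least $3\la$, the three inner gaps are at most $\la/100$, and the four
costs are at least $1/2$. In every scenario, an optimal basis then consists of the
first $m-2$ elements and two of the next four.

By Lemma~\ref{lem:gadget}, $\E[\reg(\hx,\la)-\reg^*(\la)]=\Omega(\la)$ on average
over the vectors, and hence for some fixed choice of them.
\end{proof}

\subsection{Shortest Path}

For shortest paths, even the full factor 2 survives the perturbation. The example
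consists of two paths and one diagonal, like the instances on which the nominal
solution performed poorly in \cite{compromise}.

\begin{theorem}
Let $a\equiv1$ and $\la_0,\varepsilon\in(0,1)$, and let the nominal costs be
independent copies of any positive random variable with finite mean. There is an
acyclic digraph with an $s$-$t$ path $x$ such that
\[
 \E\reg(\hx,\la)\ge(2-\varepsilon)\,\E\reg(x,\la)>0
 \qquad\text{for all }\la\in[\la_0,1].
\]
\end{theorem}

\begin{proof}
Start with arcs $sv$, $vt$, $sv'$, $v't$ of cost $1$, and an arc $vv'$ of cost
$\rho=\varepsilon\la_0/4$. The two paths that avoid $vv'$ are the nominal
solutions. They are arc-disjoint, so each has regret at least $4\la$. The path
$x=(s,v,v',t)$ has regret $2\la+(1+\la)\rho\le(2+\varepsilon/2)\la$. The ratio is
at least $2-\varepsilon/2$.

Now replace each unit arc by a path of $L$ arcs, and $vv'$ by a path of
$\lceil\rho L\rceil$ arcs, all with independent costs. We may assume that the mean
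cost is one. By the law of large numbers, the five total costs, divided by $L$,
converge in mean to the costs above. The regret of each of the three paths is a
Lipschitz function of these totals, uniformly in $\la$. Moreover, the probability
that $x$ is nominally optimal tends to zero. The claim follows for large $L$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We asked how much can be gained over the nominal solution when the size of the
uncertainty is unknown. For spanning trees with $\phi$-smooth costs and sizes well
below $1/\phi$, the expected gain is a small fraction of the expected regret in
every graph, and this remains true even if the size is revealed. The reason is that
two clusters of a graph are rarely joined by many edges just before they merge. For
binary matroids and for shortest paths, a constant fraction of the regret can be
saved at arbitrarily small sizes, on suitable instances.

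Several questions remain open. For equal relative deviations,
Theorems~\ref{th:ratio} and~\ref{th:lower} place the worst relative loss between
$(\phi\la)^2$ and $\phi\la$, up to logarithms, and we have not determined the
exponent. We do not know whether the logarithms in Theorem~\ref{th:ratio} are
needed. It would also be interesting to know whether the nominal solution is
asymptotically optimal for assignments in large complete bipartite graphs with
random costs.

\end{document}
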